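# Sharp Complexity and Convergence Thresholds for Tikhonov-Regularized Multi-Gradient Descent on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive projected multi-gradient algorithm of Li, Wang, and Chen stabilizes its simplex multiplier with a Tikhonov parameter $\rho_k$. We determine what this stabilization costs on convex problems when the stepsize does not exceed the reciprocal of the Lipschitz constant. For $\rho_k=\rho_0(k+1)^{-\beta}$, the smallest Pareto-stationarity residual among $K$ iterates has exact worst-case order $K^{-\min\{1,(2+|1-\beta|)/3\}}$ if $\beta\ne1$, and $(K\log K)^{-2/3}$ if $\beta=1$. The lower bounds are attained by biobjective linear programs in four variables. Every nonincreasing schedule has complexity $\mathcal O(\varepsilon^{-3/2})$, and no smaller exponent is valid for all summable schedules. The iterates converge on every convex problem if and only if $\beta=0$ or $\beta\ge2$. For polyhedral feasible sets, the exact condition is $\beta=0$ or $\beta>3/2$.

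## 1 Introduction

To reduce several losses together, a multi-gradient method follows a convex combination of their gradients and recomputes the weights at every iterate. These weights need not be unique or stable, so a small quadratic penalty is often added to the problem that defines them [2, 10, 17]. We show that on convex problems the decay of this penalty decides both how fast the method is and whether its iterates converge.

Given a nonempty closed convex set $\mathcal X\subseteq\mathbb R^n$, we study
$$
\min_{\mathbf z\in\mathcal X}\ F(\mathbf z):=(F_1(\mathbf z),\dots,F_m(\mathbf z))^\top. \tag{1.1}
$$
In stochastic applications, $F$ is a sample-average approximation (SAA). The sample is fixed here and is omitted from the notation. Let $G(\mathbf z):=[\nabla F_1(\mathbf z),\dots,\nabla F_m(\mathbf z)]$, let $\Delta_m$ be the unit simplex, and let $\mathcal N_{\mathcal X}$ be the normal cone. The Pareto-stationarity residual is
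$$
\Theta(\mathbf z):=\operatorname{dist}\big(0,\ G(\mathbf z)\Delta_m+\mathcal N_{\mathcal X}(\mathbf z)\big).
$$

Starting from $\mathbf z_0\in\mathcal X$ and $\sigma_0>0$, the algorithm SAA-RMGDA of Li, Wang, and Chen [10] computes
$$
\begin{aligned}
\mathbf p_k&=\arg\min_{\mathbf p\in\mathcal X-\mathbf z_k}\Big\{\frac{\sigma_k}{2}\|\mathbf p\|^2+\max_{\lambda\in\Delta_m}\Big[\langle G(\mathbf z_k)\lambda,\mathbf p\rangle-\frac{\rho_k}{2\sigma_k}\Big(\|\lambda\|^2-\frac1m\Big)\Big]\Big\},\\
\mathbf z_{k+1}&=\mathbf z_k+\mathbf p_k,\qquad \sigma_{k+1}=\sigma_k+\sigma_k\|\mathbf p_k\|^2 .
\end{aligned}\tag{1.2}
$$
We measure its progress by $R_K:=\min_{1\le k\le K}\Theta(\mathbf z_k)$. For summable $\{\rho_k\}$ and possibly nonconvex objectives, it is proved in [10] that $R_K=\mathcal O(K^{-1/2})$ and that accumulation points are Pareto stationary. A better bound is anticipated there for convex problems, but is not established. The experiments in [10] use exponential schedules and the polynomial schedules
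$$
\rho_k=\rho_0(k+1)^{-\beta} \tag{1.3}
$$
with $\beta\in\{0.5,0.51,0.75,1.2\}$. We allow every $\beta\ge0$ and work under the following assumption.

**Assumption 1.**

1. Each $F_i:\mathbb R^n\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.
2. The mean $\Phi:=\frac1m\sum_iF_i$ is level-bounded on $\mathcal X$.
3. The sequence $\{\rho_k\}$ is positive and nonincreasing, and $\sigma_0\ge L$.

Summability is not assumed. The condition $\sigma_0\ge L$ does not appear in [10], but Remark 3.4 shows that without such a condition convexity does not improve the exponent $1/2$.

For $\rho_k=0$, the step in (1.2) is the multi-objective steepest descent or projected-gradient step [3, 5]. The convex theory of these methods includes convergence of the iterates [5] and $\mathcal O(1/K)$ bounds for objective gaps and merit functions [4, 15]. Convex complexity bounds have recently been extended to adaptive backtracking [11], line-search-free stepsizes [9], and general gradient aggregation [8]. These results rely on every objective decreasing, at least eventually. The Tikhonov term destroys that property. The general bound of Hu, Ho, and Yu [8, Theorem 4] for directions that may increase an objective is of order $K^{-1/2}$, whereas Sampaio's lower bounds for the smallest residual on convex problems [14] are of order $K^{-1}$.

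It is natural to ask whether a summable Tikhonov term preserves the convex theory. It does not. The following table gives the full answer for the schedules (1.3).

| Exponent | Worst-case order of $R_K$ | Iterates always converge, general $\mathcal X$ | Iterates always converge, polyhedral $\mathcal X$ |
|---|---|---|---|
| $\beta=0$ | $K^{-1}$ | yes | yes |
| $0<\beta<1$ | $K^{-1+\beta/3}$ | no | no |
| $\beta=1$ | $(K\log K)^{-2/3}$ | no | no |
| $1<\beta\le3/2$ | $K^{-(1+\beta)/3}$ | no | no |
| $3/2<\beta<2$ | $K^{-(1+\beta)/3}$ | no | yes |
| $\beta\ge2$ | $K^{-1}$ | yes | yes |

Our contributions are as follows.

- We prove the upper bounds in the table, and an $\mathcal O(\varepsilon^{-3/2})$ complexity bound that is uniform over all nonincreasing schedules (Theorem 3.3).
- We give conditions on the schedule under which the whole sequence converges (Theorem 4.2).
- We prove matching lower bounds with linear programs (Theorem 5.3). For example, the summable choice $\beta=1.2$ has exact worst-case order $K^{-11/15}$.
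- For every negative entry of the table, we construct a convex problem on which the iterates accumulate on a whole circle (Theorem 5.4).

Bolte and Pauwels [1] found nonconvergent iterates for several other methods of smooth convex optimization. Our construction is different. It prescribes the iterates and then fits a problem to them, as in the sharpness examples of [6], and its unconstrained version uses the smooth convex interpolation idea of [16].

Section 2 collects the basic estimates. Sections 3 and 4 treat complexity and convergence of the iterates. Section 5 contains the worst-case examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean, $\preceq$ is the componentwise order, and $t_+:=\max\{t,0\}$. Let $D$ be the diameter of the compact set $\mathcal L:=\{\mathbf z\in\mathcal X:\Phi(\mathbf z)\le\Phi(\mathbf z_0)\}$, and put
$$
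V:=\max_i\max_{\mathbf z,\mathbf z'\in\mathcal L}|F_i(\mathbf z)-F_i(\mathbf z')|,\qquad \Sigma:=\sigma_0+2V,\qquad S_K:=\sum_{k<K}\rho_k .
$$
Write $G_k:=G(\mathbf z_k)$ and $\eta_k:=\rho_k/\sigma_k$. The sequence $\{\eta_k\}$ is nonincreasing. The subproblem in (1.2) is strongly convex, so its solution is characterized by the optimality conditions [10, Section 3.1]
$$
\lambda_k=\operatorname{Proj}_{\Delta_m}(G_k^\top\mathbf p_k/\eta_k),\qquad
\mathbf n_k:=-G_k\lambda_k-\sigma_k\mathbf p_k\in\mathcal N_{\mathcal X}(\mathbf z_{k+1}). \tag{2.1}
$$
We also set
$$
y_k:=F(\mathbf z_k),\quad \phi_k:=\Phi(\mathbf z_k)-\min_{\mathcal X}\Phi,\quad e_k:=\sigma_k\|\mathbf p_k\|^2,\quad \mu_k:=\lambda_k-\tfrac1m\mathbf 1,\quad a_k:=\|\mu_k\|^2\le1 .
$$
For $0\le d_k\le D^2$ and $\omega_k\ge0$, summation by parts gives
$$
\sum_{k=j}^{l}\omega_k(d_k-d_{k+1})\le D^2\Big(\omega_j+\sum_{k=j+1}^{l}(\omega_k-\omega_{k-1})_+\Big). \tag{2.2}
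$$

### 2.2 Descent estimates

Although individual objectives may increase, their mean decreases. For unconstrained steps, this observation is an instance of [8, Theorem 4]. We need a componentwise refinement.

**Lemma 2.1.** For all $k\ge0$ and $\mathbf z\in\mathcal X$,
$$
\zeta_k:=y_k-y_{k+1}+\eta_k\mu_k\succeq\big(\tfrac12e_k+\eta_ka_k\big)\mathbf 1, \tag{2.3}
$$
$$
\phi_k-\phi_{k+1}=\tfrac1m\|\zeta_k\|_1\ge\tfrac12e_k+\eta_ka_k, \tag{2.4}
$$
and
$$
\begin{aligned}
\frac{\sigma_k}{2}\big(\|\mathbf z_k-\mathbf z\|^2-\|\mathbf z_{k+1}-\mathbf z\|^2\big)\ge{}&\lambda_k^\top(y_{k+1}-F(\mathbf z))\\
&+\frac{\|(G(\mathbf z)-G_k)\lambda_k\|^2}{2\sigma_0}+\mathbf n_k^\top(\mathbf z_{k+1}-\mathbf z),
\end{aligned}\tag{2.5}
$$
where the last two terms are nonnegative. Moreover, $\mathbf z_k\in\mathcal L$, $\sum_ke_k\le2V$, $\sigma_k\le\Sigma$, and $\Theta(\mathbf z_{k+1})^2\le4\Sigma e_k$.

*Proof.* Testing the normal-cone condition at $\mathbf z_k$ gives $(G_k\lambda_k)^\top\mathbf p_k\le-e_k$. Testing the projection in (2.1) at the $i$th vertex of $\Delta_m$ gives
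$$
\nabla F_i(\mathbf z_k)^\top\mathbf p_k\le(G_k\lambda_k)^\top\mathbf p_k+\eta_k(\lambda_{k,i}-\|\lambda_k\|^2)\le-e_k+\eta_k(\mu_{k,i}-a_k).
$$
Since $\sigma_k\ge L$, the descent lemma yields (2.3). Averaging its components yields (2.4). Hence $\mathbf z_k\in\mathcal L$, $\sum_ke_k\le2V$, and $\sigma_k=\sigma_0+\sum_{l<k}e_l\le\Sigma$. As in [10],
$$
\Theta(\mathbf z_{k+1})\le\|G_{k+1}\lambda_k+\mathbf n_k\|\le(L+\sigma_k)\|\mathbf p_k\|\le2\sqrt{\Sigma e_k}.
$$

The function $\psi:=\lambda_k^\top F$ is convex with a $\sigma_0$-Lipschitz gradient. Therefore [12, Theorem 2.1.5]
$$
\begin{aligned}
\psi(\mathbf z_{k+1})&\le\psi(\mathbf z_k)+(G_k\lambda_k)^\top\mathbf p_k+\tfrac12e_k,\\
\psi(\mathbf z)&\ge\psi(\mathbf z_k)+(G_k\lambda_k)^\top(\mathbf z-\mathbf z_k)+\tfrac1{2\sigma_0}\|(G(\mathbf z)-G_k)\lambda_k\|^2 .
\end{aligned}
$$
Subtracting and substituting $G_k\lambda_k=-\mathbf n_k-\sigma_k\mathbf p_k$ proves (2.5). ∎

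The next estimate compares the current iterate with a later one. Its error term is a difference of multiplier norms, which will cancel after summation.

**Lemma 2.2.** For all $0\le k<j$,
$$
\sum_{l=k+1}^{j-1}\big[e_l+\eta_l(a_l-a_k)\big]\le\sigma_k\big(\|\mathbf z_k-\mathbf z_j\|^2-\|\mathbf z_{k+1}-\mathbf z_j\|^2\big). \tag{2.6}
$$

*Proof.* We have $\lambda_k^\top\mu_l=\mu_k^\top\mu_l\le(a_k+a_l)/2$. Thus (2.3) gives
$$
2\lambda_k^\top(y_l-y_{l+1})\ge e_l+\eta_l(a_l-a_k).
$$
Sum over $l$ and apply (2.5) with $\mathbf z=\mathbf z_j$. ∎

**Lemma 2.3.** Let $\mathbf z^*$ minimize $\Phi$ on $\mathcal X$, let $y^*:=F(\mathbf z^*)$, and define
$$
E_k:=\frac{\rho_k}2\|\mathbf z_k-\mathbf z^*\|^2+\frac12\|y_k-y^*\|^2+mV\phi_k .
$$
Then $E_{k+1}+\eta_k\phi_{k+1}\le E_k$. Consequently,
$$
\phi_K\le\frac{\Sigma(\rho_0D^2+3mV^2)}{2S_K}\qquad(K\ge1). \tag{2.7}
$$

*Proof.* Multiply (2.5) by $\eta_k$ and use $\eta_k\mu_k=y_{k+1}-y_k+\zeta_k$. This gives
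$$
\begin{aligned}
\frac{\rho_k}2\big(\|\mathbf z_k-\mathbf z^*\|^2-\|\mathbf z_{k+1}-\mathbf z^*\|^2\big)
&\ge\eta_k\phi_{k+1}+(y_{k+1}-y_k+\zeta_k)^\top(y_{k+1}-y^*)\\
&\ge\eta_k\phi_{k+1}+\tfrac12\|y_{k+1}-y^*\|^2-\tfrac12\|y_k-y^*\|^2-V\|\zeta_k\|_1 .
\end{aligned}
$$
The first claim follows from (2.4) and $\rho_{k+1}\le\rho_k$. Since $\phi_k$ is nonincreasing and $\eta_k\ge\rho_k/\Sigma$, summation gives $\phi_KS_K/\Sigma\le E_0$, which implies (2.7). ∎

## 3 Complexity Analysis

We first bound the residual in terms of
$$
B_K:=\sum_{l=K}^{3K-1}h_l,\qquad h_l:=\eta_la_l .
$$
By (2.4) and $a_l\le1$,
$$
B_K\le\phi_K\le V,\qquad B_K\le2K\rho_K/\sigma_0. \tag{3.1}
$$

**Lemma 3.1.** For every integer $K\ge\max\{2,\sqrt{8V}\}$,
$$
R_{4K}\le2\sqrt{\Sigma(16\Sigma D^2+1)}\ \max\big\{K^{-1},\ (B_K/K^2)^{1/3}\big\}.
$$

*Proof.* Fix an integer $T\in[2,K]$. Apply (2.6) with $j=i+T$ and sum over $k=i,\dots,i+T-1$. By (2.2), the right-hand sides add up to at most $\Sigma D^2$. Since $\eta_la_k\le h_k$ for $l>k$, we obtain
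$$
\sum_{0\le k<l<T}\big(e_{i+l}+h_{i+l}-h_{i+k}\big)\le\Sigma D^2. \tag{3.2}
$$
Each index belongs to at most $T$ of the windows $[J,J+T-1]$ with $K\le J<2K$. Hence one of these windows satisfies $\sum_{l=J}^{J+T-1}h_l\le TB_K/K$. For this $J$ and all $0\le k<l<T$, telescoping gives
$$
\sum_{i=J}^{J+K-1}(h_{i+l}-h_{i+k})\ge-\sum_{i=J+k}^{J+l-1}h_i\ge-\frac{TB_K}{K}.
$$
Now average (3.2) over $i=J,\dots,J+K-1$ and divide by $T(T-1)/2\ge T^2/4$. All indices are below $4K$, so
$$
\min_{l<4K}e_l\le\frac{4\Sigma D^2}{T^2}+\frac{TB_K}{K^2}.
$$
Let $T_*:=\min\{K,(K^2/B_K)^{1/3}\}$, with $T_*=K$ if $B_K=0$. Then $T_*\ge2$ by (3.1). For $T=\lfloor T_*\rfloor$, the last bound is at most $(16\Sigma D^2+1)/T_*^2$. The residual estimate in Lemma 2.1 completes the proof. ∎

At $\beta=1$, inequality (2.7) gives only $B_K=\mathcal O(1/\log K)$. The exact rate requires a second logarithm.

**Lemma 3.2.** For the schedule (1.3) with $\beta=1$, we have $B_K\le C/\log^2K$ for all $K\ge3$, where $C$ depends only on $m,\sigma_0,\rho_0,D,V$.

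*Proof.* For $k\le K$, define
$$
H_k:=\sum_{l=k}^{3K-1}\eta_l,\qquad A_k:=\frac1{H_k}\sum_{l=k}^{3K-1}h_l,\qquad d_k:=\|\mathbf z_k-\mathbf z_{3K}\|^2 .
$$
For $k<K$, inequality (2.6) gives $H_{k+1}(A_{k+1}-a_k)\le\sigma_k(d_k-d_{k+1})$. Hence
$$
A_{k+1}-A_k=\frac{\eta_k}{H_k}(A_{k+1}-a_k)\le\rho_k\pi_k(d_k-d_{k+1}),\qquad \pi_k:=\frac1{H_kH_{k+1}}.
$$
Let $j:=\lceil\sqrt K\rceil$. The numbers $\pi_k$ increase and are at most $H_K^{-2}$. For $j<k<K$, we have $\rho_k\pi_k-\rho_{k-1}\pi_{k-1}\le\rho_j(\pi_k-\pi_{k-1})$. Thus (2.2) yields $A_K-A_j\le D^2\rho_j/H_K^2$. Since $A_j\le\phi_j/H_j$ by (2.4),
$$
B_K=H_KA_K\le\frac{H_K\phi_j}{H_j}+\frac{D^2\rho_j}{H_K}.
$$
Because $\sigma_0\le\sigma_l\le\Sigma$, the number $H_K$ lies between two positive constants and $H_j$ is of order $\log K$. Finally, $\phi_j=\mathcal O(1/\log K)$ by (2.7), and $\rho_j\le\rho_0K^{-1/2}$. ∎

Define
$$
\alpha_\beta:=\min\Big\{1,\frac{2+|1-\beta|}{3}\Big\},\qquad
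\mathcal R_\beta(K):=\begin{cases}K^{-\alpha_\beta},&\beta\ne1,\\ (K\log K)^{-2/3},&\beta=1.\end{cases}
$$

**Theorem 3.3.** Under Assumption 1, the following bounds hold for all $K\ge2$.

1. For every schedule, $R_K\le CK^{-2/3}$, where $C$ depends only on $\sigma_0,D,V$. Thus a residual of at most $\varepsilon$ is reached in $\mathcal O(\varepsilon^{-3/2})$ iterations.
2. For the schedule (1.3), $R_K\le C\mathcal R_\beta(K)$, where $C$ depends only on $m,\sigma_0,\rho_0,\beta,D,V$.
3. If $\rho_k=\mathcal O(k^{-2})$, and in particular for exponential schedules, $R_K=\mathcal O(K^{-1})$.

*Proof.* The sequence $R_K$ is nonincreasing and bounded by $\sqrt{8\Sigma V}$. It therefore suffices to insert bounds for $B_K$ into Lemma 3.1. For statement 1, use $B_K\le V$. For statement 3, (3.1) gives $B_K=\mathcal O(1/K)$.

For statement 2, if $\beta<1$, then $S_K\ge\rho_0K^{1-\beta}$, so (2.7) and (3.1) give $B_K=\mathcal O(K^{\beta-1})$. If $\beta>1$, then (3.1) gives $B_K=\mathcal O(K^{1-\beta})$. If $\beta=1$, use Lemma 3.2. ∎

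**Remark 3.4.** Without a condition on $\sigma_0$, no exponent $\alpha>1/2$ is valid for any schedule. To see this, put
$$
x_k:=\tfrac15(k+1)^{-\alpha},\qquad d_k:=x_k+x_{k+1},\qquad \sigma_{k+1}:=\sigma_k(1+d_k^2),\qquad g_k:=\sigma_kd_k .
$$
The sequence $\{\sigma_k\}$ is bounded, and
$$
\frac{g_{k+1}}{g_k}\le\Big(1+\frac{4}{25(k+1)}\Big)\Big(\frac{k+2}{k+3}\Big)^{1/2}\le1.
$$
Hence $0\le g_k-g_{k+1}\le\sigma_k(x_k-x_{k+2})\le2\sigma_k(x_k-x_{k+1})$. Let $f'$ be the odd function that interpolates $f'(x_k)=g_k$ linearly and is constant beyond $x_0$. Then $f$ is convex and coercive with a Lipschitz derivative. For $F_1=\dots=F_m=f$ on $\mathbb R$, the algorithm started at $x_0$ produces the iterates $(-1)^kx_k$, whose residuals are $g_k\ge\sigma_0x_k$.

## 4 Convergence of the Iterates

For polyhedral sets we use the following variant of Hoffman's error bound [7].

**Lemma 4.1.** For every matrix $M$, there is $\kappa>0$ such that each $\pi\succeq0$ can be written as $\pi=\pi'+\pi''$ with
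$$
\pi',\pi''\succeq0,\qquad M\pi'=0,\qquad \|\pi''\|_1\le\kappa\|M\pi\|.
$$

*Proof.* Let $\pi'$ maximize $\|\pi'\|_1$ subject to $0\preceq\pi'\preceq\pi$ and $M\pi'=0$. By maximality, the support $I$ of $\pi'':=\pi-\pi'$ contains the support of no nonzero nonnegative null vector of $M$. By compactness, there is $\kappa_I$ such that $\|v\|_1\le\kappa_I\|Mv\|$ for all $v\succeq0$ supported in $I$. There are finitely many such sets $I$, and $M\pi''=M\pi$. ∎

**Theorem 4.2.** Suppose that Assumption 1 holds, and let $\tau_k:=\sum_{l>k}\rho_l$. The sequence $\{\mathbf z_k\}$ converges to a Pareto stationary point in each of the following cases.

1. $\inf_k\rho_k>0$.
2. $\sum_k(\tau_k-k\rho_k)_+<\infty$.
3. $\mathcal X$ is polyhedral, possibly $\mathbb R^n$, and $\sum_k\tau_k^2<\infty$.

For the schedule (1.3), these cases cover $\beta=0$, $\beta\ge2$, and $\beta>3/2$, respectively. Case 2 also covers exponential schedules.

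*Proof.* Since $\mathcal L$ is compact, there is an accumulation point $\mathbf z^*$. It is Pareto stationary by (2.1), because $\sigma_k\mathbf p_k\to0$ and $\mathcal N_{\mathcal X}$ has a closed graph. Put $d_k:=\|\mathbf z_k-\mathbf z^*\|^2$.

*Case 1.* By (2.7), $\mathbf z^*$ minimizes $\Phi$. The corresponding sequence $E_k$ in Lemma 2.3 is nonincreasing and tends to zero along a subsequence. Hence $\rho_kd_k\to0$, and so $d_k\to0$.

*Case 2.* The hypothesis implies that $\{\rho_k\}$ is summable. Letting $\mathbf z_j\to\mathbf z^*$ along a subsequence in (2.6) gives
$$
d_{k+1}\le d_k+\epsilon_k,\qquad \epsilon_k:=\frac1{\sigma_k}\sum_{l>k}\eta_l(a_k-a_l).
$$
We collect the coefficient of each $a_k$ and discard the nonpositive terms involving $a_l$ with $l\ge K$. Since $\{\sigma_k\}$ is nondecreasing,
$$
\sum_{k<K}\epsilon_k\le\sum_{k<K}a_k\Big(\frac1{\sigma_k}\sum_{l>k}\eta_l-\eta_k\sum_{l<k}\frac1{\sigma_l}\Big)\le\sum_{k<K}\frac{a_k}{\sigma_k^2}(\tau_k-k\rho_k).
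$$
The right-hand side is bounded above uniformly in $K$. Thus $d_K-\sum_{k<K}\epsilon_k$ is nonincreasing and bounded below, and it converges.

The numbers $\epsilon_k$ do not depend on $\mathbf z^*$, so we can conclude as in Opial's argument [13]. For any other accumulation point $\bar{\mathbf z}$, the difference $\|\mathbf z_k-\mathbf z^*\|^2-\|\mathbf z_k-\bar{\mathbf z}\|^2$ converges. It has the subsequential limits $\pm\|\mathbf z^*-\bar{\mathbf z}\|^2$, so $\bar{\mathbf z}=\mathbf z^*$.

*Case 3.* Let $y^*:=F(\mathbf z^*)$. Inequality (2.3) gives $y_{l+1}-y_l\preceq\eta_l\mathbf 1$, and hence
$$
y^*-y_{k+1}\preceq(\tau_k/\sigma_0)\mathbf 1. \tag{4.1}
$$
Write $\mathcal X=\{\mathbf z:A^\top\mathbf z\preceq b\}$ and $\mathbf n_k=A\xi_k$, where $\xi_k\succeq0$ is supported on the constraints active at $\mathbf z_{k+1}$. Set
$$
\chi_k:=\|(G(\mathbf z^*)-G_k)\lambda_k\|,\qquad \omega_k:=\mathbf n_k^\top(\mathbf z_{k+1}-\mathbf z^*)=\xi_k^\top(b-A^\top\mathbf z^*).
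$$
Let $A_*$ and $\xi_{k,*}$ be the columns and entries belonging to the constraints active at $\mathbf z^*$. Below, $C$ denotes constants independent of $k$. The remaining constraints have positive slack at $\mathbf z^*$, so $\|\mathbf n_k-A_*\xi_{k,*}\|\le C\omega_k$. By (2.1),
$$
\|G(\mathbf z^*)\lambda_k+A_*\xi_{k,*}\|\le\chi_k+\sqrt{\Sigma e_k}+C\omega_k .
$$
Apply Lemma 4.1 with $M=[G(\mathbf z^*),A_*]$ and $\pi=(\lambda_k,\xi_{k,*})$. It gives $\lambda_k=\lambda'+\lambda''$ with $\lambda',\lambda''\succeq0$ and
$$
-G(\mathbf z^*)\lambda'\in\mathcal N_{\mathcal X}(\mathbf z^*),\qquad \|\lambda''\|_1\le C(\chi_k+\sqrt{e_k}+\omega_k).
$$
By convexity, $\mathbf z^*$ minimizes $\lambda'^\top F$ on $\mathcal X$, so $\lambda'^\top(y^*-y_{k+1})\le0$. Combining this with (4.1) and (2.5), we obtain
$$
\frac{\sigma_k}2(d_{k+1}-d_k)\le C\tau_k(\chi_k+\sqrt{e_k}+\omega_k)-\frac{\chi_k^2}{2\sigma_0}-\omega_k .
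$$
Once $C\tau_k\le1$, Young's inequality bounds the right-hand side by $C'\tau_k^2+e_k$, which is summable. Hence $d_k$ converges, and its limit is zero because $\mathbf z^*$ is an accumulation point.

Finally, (1.3) with $\beta>1$ satisfies $\tau_k\le(k+1)\rho_k/(\beta-1)$. For $\beta\ge2$, this gives $\tau_k-k\rho_k\le\rho_k$. For $\beta>3/2$, it gives $\sum_k\tau_k^2<\infty$. Exponential schedules satisfy $\sum_k\tau_k<\infty$. ∎

## 5 Worst-Case Examples

All examples in this section have two level-bounded objectives, and $\sigma_0>0$ is arbitrary. The Tikhonov term slowly moves a coordinate $x$ that trades one objective against the other. We arrange that a further variable $w\in\mathbb R^2$ travels around a circle as $x$ changes.

### 5.1 A spiral trajectory

Let $\varsigma:=\min\{1,\sigma_0\}$ and $r_k:=\rho_k/(2+\rho_k)$. Fix a horizon $K\le\infty$. We consider numbers $v_0\ge v_1\ge\dots>0$ and $1\ge s_{-1}>s_0>s_1>\dots>0$, indexed by $k<K$, such that
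$$
\sum_{0\le k<K}v_k^2\le\frac{\varsigma^2}2,\qquad \sum_{0\le k<K}r_ks_k\le\frac{\varsigma^2}2. \tag{5.1}
$$
Let $\gamma_k\in[1/(6\sigma_0),1/\sigma_0]$ be given, so that $\gamma_kv_k\le1$. Starting from $w_0=(1,0)$, obtain $w_{k+1}$ by rotating $w_k$ counterclockwise through the angle $2\arcsin(\gamma_kv_k/2)$. This angle lies in $[\gamma_kv_k,2v_k/\sigma_0]$. Put
$$
b_k:=\frac{w_{k+1}-w_k}{\gamma_k},\qquad x_0:=0,\qquad x_{k+1}:=x_k+\gamma_kr_ks_k,\qquad \bar s_k:=\frac{s_{k-1}+s_k}{2}.
$$
Then $\|b_k\|=v_k$. The angle between $b_k$ and $b_{k+1}$ is the mean of two consecutive rotation angles. Writing $\hat b_k:=b_k/v_k$, we therefore have, for $l\ge k$,
$$
\|\hat b_l-\hat b_k\|\le\frac{2(l-k)v_k}{\sigma_0},\qquad
(b_k-b_l)^\top b_l\ge v_kv_l(\hat b_k-\hat b_l)^\top\hat b_l\ge-\frac{2(l-k)v_k^3}{\sigma_0}. \tag{5.2}
$$

In this section we use the convention $\sum_{l=k}^{j-1}:=-\sum_{l=j}^{k-1}$ for $j<k$. Define
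$$
W_{k,j}:=\sum_{l=k}^{j-1}\gamma_l(b_k-b_l)^\top b_l,\qquad Q_{k,j}:=\sum_{l=k}^{j-1}(s_k-s_l)(x_{l+1}-x_l).
$$
Since $\{v_l\}$ is nonincreasing, $W_{k,j}\ge0$ for $j\le k$. We call $(v_k,s_k)$ *admissible* if (5.1) holds and, for every choice of $\{\gamma_k\}$ in the stated interval,
$$
W_{k,j}\ge-\tfrac14Q_{k,j}\qquad(0\le k<j\le K). \tag{5.3}
$$

**Lemma 5.1.**

1. Let $K<\infty$ and $\theta:=\varsigma^2/(2(1+S_K))$. The following data are admissible:
$$
s_k=\theta\Big(2-\frac{k+1}K\Big),\qquad v_k=v:=\Big(\frac{\varsigma r_{K-1}\theta^2}{8K}\Big)^{1/3}.
$$
2. Let $K=\infty$ and $\alpha\in(1/2,1]$. Suppose that $\{s_k\}$ satisfies the second inequality in (5.1), that $s_{k-1}-s_k$ is nonincreasing, and that for some $c>0$,
$$
r_ks_k(s_{k-1}-s_k)\ge c(k+1)^{-3\alpha}\qquad(k\ge0).
$$
Then $v_k=\epsilon(k+1)^{-\alpha}$ gives admissible data for all sufficiently small $\epsilon>0$.

*Proof.* For statement 1, we have $\sum_kr_ks_k\le\theta S_K\le\varsigma^2/2$. Also, $r_{K-1}\le S_K/(2K)$ gives $v^3\le\varsigma^3/(64K^2)$, so $Kv^2\le\varsigma^2/16$. By (5.2), for $l\ge k$,
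$$
(b_k-b_l)^\top b_l\ge-\frac{(l-k)r_{K-1}\theta^2}{4K}\ge-\frac14(s_k-s_l)r_ls_l .
$$
Multiplying by $\gamma_l$ and summing proves (5.3).

For statement 2, let $\epsilon\le1$ be small enough for (5.1). Fix $k<j$ and put
$$
P:=\sum_{l=k}^{j-1}\gamma_l(l-k)(l+1)^{-3\alpha}.
$$
Since $s_k-s_l\ge(l-k)(s_{l-1}-s_l)$, we have $Q_{k,j}\ge cP$. For $l\le2k+1$, we have $v_k\le2v_l$. By (5.2), these terms contribute at least $-16\epsilon P/\sigma_0$ to $W_{k,j}$.

If $j>2k+2$, the remaining terms add up to
$$
b_k^\top(w_j-w_{2k+2})-\sum_{l=2k+2}^{j-1}\gamma_lv_l^2\ge-2v_k-2\epsilon P.
$$
Here we used $(l+1)^{-2\alpha}\le(l+1)^{1-3\alpha}\le2(l-k)(l+1)^{-3\alpha}$. In this case, the terms of $P$ with $l\le2k+1$ also give
$$
P\ge\frac{(2k+2)^{-3\alpha}}{6\sigma_0}\cdot\frac{(k+1)^2}{2}\ge\frac{(k+1)^{-\alpha}}{96\sigma_0},
$$
so $2v_k\le192\sigma_0\epsilon P$. In all cases,
$$
W_{k,j}\ge-\epsilon\,(16/\sigma_0+2+192\sigma_0)P.
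$$
This proves (5.3) for small $\epsilon$, uniformly in $k$, $j$, and $\{\gamma_l\}$. ∎

We also record the multiplier along this trajectory. Suppose that $F_1-F_2=2x$ and that the $x$-component of $\mathbf p_k$ is $\gamma_kr_ks_k$, where $\sigma_k\gamma_k\le1$. Projection onto $\Delta_2$ preserves the difference of the two coordinates when that difference lies in $[-1,1]$. Hence the first relation in (2.1) gives
$$
\lambda_k=\tfrac12(1+\nu_k,\,1-\nu_k)^\top,\qquad \nu_k=\frac{2\sigma_k\gamma_kr_ks_k}{\rho_k}=\sigma_k\gamma_k(1-r_k)s_k\in(0,1). \tag{5.4}
$$

### 5.2 Matching lower bounds

**Lemma 5.2.** Let $(v_k,s_k)$ be admissible, and let $F(w,x,t):=(t+x,\,t-x)^\top$ on $\mathbb R^2\times\mathbb R\times\mathbb R$. There are a compact convex set $\mathcal X\subseteq[-2,2]^4$ and a choice of $\{\gamma_k\}$ such that (1.2), started at $(w_0,0,0)$, produces iterates $\mathbf z_k=(w_k,x_k,t_k)$ with decreasing $t_k$ and
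$$
\Theta(\mathbf z_{k+1})\ge v_k/2\qquad(0\le k<K).
$$
If $K<\infty$, then $\mathcal X$ is a polytope.

*Proof.* Let $q_k:=v_k^2+r_ks_k\bar s_k$, so that $\sum_kq_k\le\varsigma^2$. Define recursively
$$
\gamma_k:=\frac1{\sigma_k(1+q_k)},\qquad \mathbf p_k:=\gamma_k(b_k,\,r_ks_k,\,-q_k),
$$
and update $\mathbf z_k$ and $\sigma_k$ as in (1.2). Since $\sigma_k\|\mathbf p_k\|^2\le2q_k/\sigma_0$, we have $\sigma_k\le3\sigma_0$. Thus $\gamma_k\in[1/(6\sigma_0),1/\sigma_0]$, and all $\mathbf z_k$ lie in $[-1,1]^4$. Set
$$
\ell_k(\mathbf z):=(b_k,s_k,1)^\top(\mathbf z-\mathbf z_{k+1}),\qquad
\mathcal X:=\{\mathbf z\in[-2,2]^4:\ell_k(\mathbf z)\ge0\text{ for }0\le k<K\}.
$$
Summing the increments of $\ell_k$ along the trajectory gives
$$
\ell_k(\mathbf z_j)=W_{k,j}+\sum_{l=k+1}^{j-1}(s_k-\bar s_l)(x_{l+1}-x_l).
$$
For $j>k+1$, the sum is at least $Q_{k,j}/2$, so $\ell_k(\mathbf z_j)\ge Q_{k,j}/4>0$. For $j\le k$, we obtain
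$$
\ell_k(\mathbf z_j)\ge(\bar s_j-s_j)(x_{j+1}-x_j)>0,
$$
with a lower bound independent of $k$. Hence every $\mathbf z_j$ is feasible.

At $\mathbf z_{k+1}$, the slacks of all constraints other than $\ell_k$ are bounded away from zero, and their gradients are uniformly bounded. Therefore
$$
\mathcal N_{\mathcal X}(\mathbf z_{k+1})=\{-c\,(b_k,s_k,1):c\ge0\}.
$$
By (5.4) and the identity $1-\sigma_k\gamma_kq_k=\sigma_k\gamma_k$,
$$
G_k\lambda_k+\sigma_k\mathbf p_k=(0,\nu_k,1)+\sigma_k\gamma_k(b_k,r_ks_k,-q_k)=\sigma_k\gamma_k(b_k,s_k,1).
$$
Thus (2.1) holds, and the algorithm produces the prescribed trajectory.

Every element of $G(\mathbf z_{k+1})\Delta_2+\mathcal N_{\mathcal X}(\mathbf z_{k+1})$ has $w$-component $-cb_k$ and $t$-component $1-c$ for some $c\ge0$. Its norm is at least $\max\{cv_k,|1-c|\}\ge v_k/2$. ∎

**Theorem 5.3.** For every positive nonincreasing schedule and every $K\ge2$, there is a biobjective linear program in $\mathbb R^4$ satisfying Assumption 1 with $D,V\le8$ such that
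$$
R_K\ge c\,\max\Big\{\frac1K,\ \Big(\frac{\rho_{K-1}}{K(1+S_K)^2}\Big)^{1/3}\Big\},
$$
where $c>0$ depends only on $\sigma_0$ and $\rho_0$. For the schedule (1.3), the right-hand side is of order $\mathcal R_\beta(K)$. Hence statement 2 of Theorem 3.3 is sharp for every $\beta\ge0$.

*Proof.* The second term follows from Lemma 5.2 with the data in statement 1 of Lemma 5.1, since $r_{K-1}\ge\rho_{K-1}/(2+\rho_0)$.

For the first term, take $F_1=F_2=\varsigma t/K$ on $[-2,2]^4$ and $\mathbf z_0=0$. Each step has length at most $1/K$, so the first $K$ iterates are interior points with residual $\varsigma/K$.

Under (1.3), $1+S_K$ is of order $K^{1-\beta}$, $\log K$, or $1$ according as $\beta<1$, $\beta=1$, or $\beta>1$. This gives the order $\mathcal R_\beta(K)$. ∎

Since $\alpha_\beta\to2/3$ as $\beta\downarrow1$, the complexity exponent $3/2$ cannot be lowered for the class of summable nonincreasing schedules.

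### 5.3 Nonconvergent iterates

The linear programs above depend on $K$. We now give fixed problems on which the residual decays slowly at every iteration and the iterates do not converge.

**Theorem 5.4.** Consider the schedule (1.3). In each case below, there is a biobjective problem satisfying Assumption 1 for which the accumulation points of $\{\mathbf z_k\}$ form a circle and $\Theta(\mathbf z_k)\ge ck^{-\alpha}$ for some $c>0$ and all $k\ge1$.

1. Let $0<\beta<2$ and $\alpha\in(\alpha_\beta,1]$. The objectives can be taken linear, with $\mathcal X\subset\mathbb R^4$ compact.
2. Let $0<\beta\le1$ and $\alpha\in(\alpha_\beta,1]$, or let $1<\beta\le3/2$ and $\alpha=2\beta/3$. The objectives can be taken coercive, with $\mathcal X=\mathbb R^3$.

*Proof.* We use $r_0(k+1)^{-\beta}\le r_k\le\rho_k$ throughout. For $0<\beta<2$ and $\alpha>\alpha_\beta$, we have
$$
\delta:=\frac{3\alpha-1-\beta}{2}>\max\{0,1-\beta\}. \tag{5.5}
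$$

*Case 1.* Take $s_k=\theta(k+2)^{-\delta}$. Since $\beta+\delta>1$ and $\beta+2\delta+1=3\alpha$, statement 2 of Lemma 5.1 applies for small $\theta>0$. Lemma 5.2 supplies the problem and the residual bound. The rotation angles tend to zero and have an infinite sum, because $\alpha\le1$. Hence $w_k$ accumulates on the whole unit circle. The other coordinates are monotone and bounded, so they converge.

*Case 2.* We choose admissible data with the additional properties
$$
\|b_{k+1}-b_k\|\le s_k-s_{k+1}\le\frac{r_ks_k}{24}. \tag{5.6}
$$

If $\beta\le1$, take $s_k=\theta(k+k_0)^{-\delta}$, where $k_0\ge2$ satisfies $24\delta\le r_0k_0^{1-\beta}$. For $\beta=1$, this is achieved by first decreasing $\alpha$ toward $2/3$, which only strengthens the claim. Then $(s_k-s_{k+1})/s_k\le\delta/(k+k_0)\le r_k/24$.

If $1<\beta\le3/2$, take $s_k=\theta\big(1+\frac{r_0}{24}(k+2)^{1-\beta}\big)$. Then $s_k-s_{k+1}\le\theta r_0(k+2)^{-\beta}/24\le r_ks_k/24$. Moreover, $r_ks_k(s_{k-1}-s_k)$ is of order $(k+1)^{-2\beta}=(k+1)^{-3\alpha}$.

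For both choices, statement 2 of Lemma 5.1 applies once $\theta$ is fixed small enough. Both also satisfy $s_k-s_{k+1}\ge c'(k+1)^{-2\alpha}$ for some $c'>0$. Indeed, for the first choice, $2\alpha-(1+\delta)=(2\beta+\delta-1)/3>0$ by (5.5), and for the second, $2\alpha>\beta$. For $\epsilon\le\sigma_0$, (5.2) gives
$$
\|b_{k+1}-b_k\|\le v_k-v_{k+1}+2v_k^2/\sigma_0\le3\epsilon(k+1)^{-2\alpha}.
$$
Thus (5.6) holds for small $\epsilon$.

Next, let $\gamma_k:=1/\sigma_k$, $\mathbf z_k:=(w_k,x_k)$, and $\mathbf p_k:=\gamma_k(b_k,r_ks_k)$, with $\sigma_k$ updated as in (1.2). As in Lemma 5.2, $\sigma_k\le3\sigma_0$ and the trajectory is bounded. We prescribe gradients and values by
$$
g_k:=-(b_k,s_k),\qquad f_0:=0,\qquad f_{k+1}:=f_k-\gamma_kv_k^2-\bar s_{k+1}(x_{k+1}-x_k).
$$
For all $j,k\ge0$,
$$
f_j-f_k-g_k^\top(\mathbf z_j-\mathbf z_k)=W_{k,j}+Y_{k,j},\qquad Y_{k,j}:=\sum_{l=k}^{j-1}(s_k-\bar s_{l+1})(x_{l+1}-x_l).
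$$
With our sign convention, each term contributes nonnegatively to $Y_{k,j}$. By (5.6), $x_{l+1}-x_l\ge4(s_l-s_{l+1})/\sigma_0$. Hence
$$
Y_{k,j}\ge\frac4{\sigma_0}\sum_{l=k}^{j-1}(s_k-\bar s_{l+1})(s_l-s_{l+1})=\frac2{\sigma_0}(s_k-s_j)^2 .
$$
For $j>k$, we have $W_{k,j}\ge-Q_{k,j}/4\ge-Y_{k,j}/4$, while $W_{k,j}\ge0$ for $j\le k$. Also, (5.6) gives $\|g_j-g_k\|^2\le2(s_k-s_j)^2$. Therefore
$$
f_j-f_k-g_k^\top(\mathbf z_j-\mathbf z_k)\ge\frac1{2\sigma_0}\|g_j-g_k\|^2\qquad(j,k\ge0). \tag{5.7}
$$

These are the interpolation inequalities of [16]. Since we have infinitely many points and need coercivity, we construct the interpolant directly. Put
$$
\tilde{\mathbf z}_k:=\mathbf z_k-\frac{g_k}{\sigma_0},\qquad \tilde f_k:=f_k-\frac{\|g_k\|^2}{2\sigma_0},\qquad h(\mathbf z):=\sup_k\big\{\tilde f_k+g_k^\top(\mathbf z-\tilde{\mathbf z}_k)\big\}.
$$
The data are bounded, so $h$ is a finite convex function. Inequality (5.7) is equivalent to $\tilde f_j\ge\tilde f_k+g_k^\top(\tilde{\mathbf z}_j-\tilde{\mathbf z}_k)$, which shows that $g_k\in\partial h(\tilde{\mathbf z}_k)$. Let $\mathcal B$ be a closed ball containing all $\tilde{\mathbf z}_k$, and define the Moreau envelope
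$$
f(\mathbf z):=\min_{\mathbf z'\in\mathcal B}\Big\{h(\mathbf z')+\frac{\sigma_0}2\|\mathbf z-\mathbf z'\|^2\Big\}.
$$
This function is convex, has a $\sigma_0$-Lipschitz gradient, and grows quadratically. At $\mathbf z_k$ the minimum is attained at $\tilde{\mathbf z}_k$, so $\nabla f(\mathbf z_k)=g_k$.

Finally, set $F_1:=f+x$ and $F_2:=f-x$. These objectives are coercive and satisfy Assumption 1 with $L=\sigma_0$. By (5.4),
$$
G_k\lambda_k=(-b_k,\,\nu_k-s_k)=-(b_k,r_ks_k)=-\sigma_k\mathbf p_k .
$$
Thus (2.1) holds, and the algorithm produces $\{\mathbf z_k\}$. The residual is $\Theta(\mathbf z_k)=\min_{|\nu|\le1}\|(-b_k,\nu-s_k)\|=v_k$. The accumulation points form a circle as in Case 1. ∎

**Corollary 5.5.** For the schedule (1.3), the iterates converge on every problem satisfying Assumption 1 if and only if $\beta=0$ or $\beta\ge2$. They converge on every such problem with polyhedral $\mathcal X$ if and only if $\beta=0$ or $\beta>3/2$. The latter condition is also necessary and sufficient for the class of unconstrained problems.

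*Proof.* Combine Theorems 4.2 and 5.4. ∎

## 6 Conclusion

For every polynomial Tikhonov schedule, we have determined the worst-case residual of SAA-RMGDA on convex problems and decided whether its iterates must converge. Constant schedules, exponential schedules, and polynomial schedules with $\beta\ge2$ give the rate $\mathcal O(1/K)$ and convergent iterates. Every exponent strictly between $0$ and $2$ loses both guarantees, whether or not the schedule is summable.

Two questions remain open. Our matching lower bounds for $1<\beta<2$ use constraints, and we have not determined the exact rate for unconstrained problems in that range. We also do not know whether the $\mathcal O(\varepsilon^{-3/2})$ bound holds for nonmonotone schedules.
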